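\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{{\cal F}}
\newcommand{\PS}{{\cal S}}
\newcommand{\CC}{{\cal C}}
\newcommand{\HH}{{\cal H}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Instrumental processes and the identification of causal effects in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Summary}. A randomised instrument generally yields only bounds on a causal effect. We show that it can yield the effect itself when instrument and exposure are processes. We assume that the instrument can follow any pattern in time, that it acts only through its present value on the bounded drift or intensity of the exposure, and that the exposure has its own noise and is observed without error. Hidden confounding is otherwise arbitrary.

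For an exposure with standard Brownian noise, suppose that the instrument shifts the drift at almost all times, in a spanning set of directions. Then the observed law determines the joint law of the observed processes and of the unobserved drift, and hence the law that a randomised trial of the exposure would produce. No monotonicity, homogeneity, additivity or completeness is assumed. The condition on the shift can be read from the observed law, and it cannot be weakened for general outcomes.

For a counting process, a binary instrument identifies the effect of adding events wherever it shifts the intensity, but not in general the effect of preventing them. If it shifts both switching rates of an on/off treatment, it identifies the population effect on outcomes that are continuous in the treatment path. Finally, consider a scalar Brownian exposure, a Lipschitz response, and a binary instrument whose effect is bounded away from zero with a subject-specific sign. Then $N$ randomisations per subject leave a worst-case ambiguity of order $N^{-1/2}$, up to logarithms, over H\"older-$1/2$ exposure paths. With $N$ suitably chosen, an explicit estimator is minimax up to an iterated logarithm.\vspace{3mm}

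\noindent {\em Keywords}: Causality; counting processes; Doob--Meyer decomposition; dynamical models; identification; instrumental variables; randomisation; unmeasured confounding.

\section{Introduction}

When an exposure cannot be randomised, one may still be able to randomise something that acts on it. What can be learnt from such an instrument is well understood for random variables. Without further assumptions the average effect of the exposure is only bounded (Manski, 1990; Balke and Pearl, 1997). If the instrument pushes all subjects in the same direction, the effect is identified among those who respond to it (Imbens and Angrist, 1994). Identification in the whole population has been obtained from an additive outcome equation with a completeness condition (Newey and Powell, 2003), from monotonicity in scalar disturbances (Imbens and Newey, 2009; D'Haultf{\oe}uille and F\'evrier, 2015; Torgovitsky, 2015), from an instrument strong enough to impose the exposure (Heckman, 1990), or from the assumption that the confounders do not modify the effect of the instrument (Wang and Tchetgen Tchetgen, 2018). Michael et al.\ (2020) carried the last approach over to treatments that vary in discrete time.

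The dynamical approach to causality describes influence through the local characteristics of stochastic processes (Schweder, 1970; Aalen, 1987; Didelez, 2008). Commenges and G\'egout-Petit (2007) formulated it for systems whose components have orthogonal martingales and are either counting processes or continuous processes with deterministic brackets. They introduced instrumental processes in order to establish that an influence is causal, and did not address its magnitude. Magnitudes have since been obtained in particular models. Mogensen (2023) treats vector autoregressions and linear Hawkes processes. Pennig, Mogensen and Kilbertus (2026) derive moment restrictions for stationary diffusions in which the confounder enters the drift of the outcome additively, and prove identification for Ornstein--Uhlenbeck systems.

We show here that in the dynamical framework the magnitude can be identified with no model for the outcome or for the confounders. The main result, Theorem \ref{main}, concerns a quantitative exposure with bounded drift and its own Brownian noise. Suppose that an instrument can change at any time, acts only on that drift and only through its present value, and always has some effect on it. Then the Doob--Meyer decomposition of the exposure {\em in the complete system} is identified in law, jointly with the observations. The drift in this decomposition is the propensity score that we would use if all confounders were measured. It cannot be recovered for a given subject, but its joint law with the data is all that inverse weighting needs. The effect of the instrument may be arbitrarily small, and its size and sign may vary with time and with the hidden state.

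The reason is that a short change of the instrument multiplies the likelihood by a factor close to one. Such factors can be combined with coefficients that are not probabilities and that depend on the increments of the exposure. In the limit these combinations give the characteristic functional of the hidden drift. Signed weights appear in Wang and Tchetgen Tchetgen (2018) and Michael et al.\ (2020), and there is an analogy with the identification of mixtures of product laws (Allman, Matias and Rhodes, 2009). The description of a trial by a change of measure follows R{\o}ysland (2011).

Section 2 sets out the model. Section 3 proves identification for quantitative exposures, shows that the condition on the instrument is necessary, and treats events and on/off treatments. Section 4 deals with finitely many randomisations and with estimation. Section 5 illustrates the results and their limits with adherence to treatment of HIV infection. We use standard stochastic calculus as in Revuz and Yor (1999).

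\section{Systems with an instrumental process}

\subsection{Notations}

Time runs over $[0,1]$. A system $\PS$ comprises an instrument $I$ with values in a separable metric space $K$, an exposure $X$ with $X_0=0$, and any number of other components. We consider two cases.
\begin{itemize}
\item[(C)] $X$ is continuous with values in $\R^d$. Its reference law is Wiener measure.
\item[(E)] $X$ is a counting process and $K=\{0,1\}$. Its reference law is that of a Poisson process of rate one.
\end{itemize}

An unobserved random element $U$ of a standard Borel space collects the attributes of the subject, together with the initial values and the noises of the other components. Let $Q$ be the probability under which $U$ has its true law and $X$ is independent of $U$ with its reference law. Thus $Q$ describes a trial in which the exposure itself is randomised. Let $(\FF_t)$ be the usual augmentation under $Q$ of the filtration $\sigma(U,X_s,\ s\le t)$.

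The other components are arbitrary $(\FF_t)$-adapted processes. Those that are observed form a c\`adl\`ag process $Y=y(X,U)$, where $y$ is a Borel map. This process may include baseline variables, markers and outcomes. The hidden components need not be named. They may influence $X$ and $Y$, and may be influenced by both.

For a bounded predictable process $\mu$, with values in $\R^d$ in case (C) and in $[0,\infty)$ in case (E), put
\begin{equation}\label{lik}
L(\mu)=\begin{cases}
\exp\left(\int_0^1\mu_t\cdot dX_t-\frac12\int_0^1|\mu_t|^2dt\right)&\text{in case (C)},\\[2mm]
\left(\prod_{T}\mu_T\right)\exp\left(\int_0^1(1-\mu_t)dt\right)&\text{in case (E)},
\end{cases}
\end{equation}
where $T$ runs over the jump times of $X$. By Girsanov's theorem $L(\mu)Q$ is a probability under which $X$ has drift, or intensity, $\mu$ and the law of $U$ is unchanged.

\subsection{Assumptions on the instrument}

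\noindent {\bf H1} There are uniformly bounded predictable processes $\lambda_t(z)$, $z\in K$, continuous in $z$, such that given the path $I=i$ the law of $(U,X)$ is
$$P_i=L(\lambda(i))\,Q,\qquad \text{where }\lambda(i)_t=\lambda_t(i_t).$$

\noindent {\bf H2} The law of $I$ has full support in the space of measurable paths $[0,1]\to K$, with the topology of convergence in Lebesgue measure.\vspace{3mm}

Under {\bf H1} the instrument is independent of $U$, and it directly influences only $X$. In case (C) we have
$$dX_t=\lambda_t(I_t)\,dt+dW_t,$$
with $W$ a Brownian motion independent of $(I,U)$. The drift may depend in any measurable way on the past of $X$ and of all the other components, but it depends on $I$ only through $I_t$. That the exposure has its own noise, of known variance, corresponds to the two conditions on brackets in Commenges and G\'egout-Petit (2007). Assumption {\bf H2} holds, for example, for a binary instrument that is switched at the times of a Poisson process, however small its rate.

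\begin{Definition}[Relevance]
The instrument is relevant if, $Q\otimes dt$-almost everywhere, the vectors $\lambda_t(z)-\lambda_t(z')$, $z,z'\in K$, span $\R^d$. In case (E) we take $d=1$.
\end{Definition}

For a scalar exposure and a binary instrument, relevance means only that $\lambda_t(1)\neq\lambda_t(0)$ almost everywhere.

\subsection{Interventions and identification}

A {\em rule} is a bounded predictable functional $\beta_t$ of the observed processes $(X,Y)$, non-negative in case (E). Replacing the natural drift or intensity by $\beta$ produces the law $L(\beta)Q$. Imposing a fixed path $x$ produces the outcome $y(x,U)$.

\begin{Definition}[Identification]
The observed law of a system is the law of $(I,X,Y)$. A feature of $\PS$ is identified if it is the same in every system that satisfies {\bf H1} and has the same observed law as $\PS$.
\end{Definition}

The competing system may have a different hidden space, different mechanisms and a different bound on $\lambda$.

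\begin{Lemma}[Prescribed instrument paths]\label{paths}
Under {\bf H1} and {\bf H2}, the law of $(X,Y)$ under $P_i$ is identified for every measurable path $i$.
\end{Lemma}

\noindent {\bf Proof.} Let $i^n\to i$ in measure. In case (C), bounded convergence gives $\int_0^1|\lambda(i^n)-\lambda(i)|^2dt\to0$. In case (E), the set $\{t:i^n_t\ne i_t\}$ has measure tending to zero, and so has the $Q$-probability that $X$ jumps in it. In both cases $L(\lambda(i^n))\to L(\lambda(i))$ in probability, and hence in $L^1(Q)$ by Scheff\'e's lemma. Thus $i\mapsto P_i$ is continuous in total variation.

Two systems with the same observed law give the same conditional law to $(X,Y)$ for almost every $i$. These paths are dense by {\bf H2}, and continuity extends the equality to all paths. \hfill$\Box$\vspace{3mm}

\noindent {\bf Remark 1}. The instrument may also respond to the observed past. Suppose that a binary $I$ starts at $0$ and switches with a bounded, strictly positive intensity $\gamma_t$ that is a predictable functional of $(I,X,Y)$. The law of the system is then the law for $\gamma=1$, multiplied by a counting process likelihood of the form (\ref{lik}). Since $\gamma$ is also the intensity in the observed filtration, this factor is determined by the observed law. Dividing by it brings us back to {\bf H1} and {\bf H2}.

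\section{Identification of causal effects}

\subsection{Quantitative exposures}\label{quant}

Consider case (C). Fix a finite or infinite sequence $z_0,z_1,\ldots$ that is dense in $K$. Write $P_0$ and $\E_0$ for probability and expectation when the instrument is held at $z_0$. From now on we put
$$W_t=X_t-\int_0^t\lambda_s(z_0)ds,\qquad \delta^j_t=\lambda_t(z_j)-\lambda_t(z_0),\qquad M^j_t=\int_0^t\delta^j_s\cdot dW_s .$$
Under $P_0$, which is equivalent to $Q$, the process $W$ is a Brownian motion. We regard bounded processes such as $\delta^j$ as random elements of $L^2[0,1]$.

\begin{Theorem}[Identification of the hidden drift]\label{main}
Assume {\bf H1} and {\bf H2} in case (C).
\begin{itemize}
\item[(i)] The joint law under $P_0$ of $X$, $Y$ and $(\delta^j,\ \delta^j\cdot\lambda(z_0))_{j\ge1}$ is identified. In particular the observed law determines whether the instrument is relevant.
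\item[(ii)] If the instrument is relevant, the joint law under $Q$ of $X$, $Y$ and $(\lambda(z_j))_{j\ge0}$ is identified. So are the law of $(X,Y)$ under every rule, and the law of $y(x,U)$ for Wiener-almost every path $x$.
\end{itemize}
\end{Theorem}

The proof rests on one limit. Divide $[0,1]$ into $N$ cells $(t_{k-1},t_k]$ of length $h=1/N$, and write $\Delta_k$ for the increment over the $k$th cell. Put
\begin{equation}\label{xi}
\xi^j_k=\exp\left(\Delta_kM^j-\tfrac12\Delta_k\langle M^j\rangle\right)-1,
\end{equation}
so that $\xi^0_k=0$. Fix $J$. For $1\le j\le J$ let $f^j$ and $g^j$ be deterministic dyadic step functions, with values in $\R$ and $\R^d$ respectively. When $N$ is a large power of two they have constant values $f^j_k$ and $g^j_k$ on each cell. With $\delta=(\delta^1,\ldots,\delta^J)$, put
$$A_t=\sum_{j=1}^J\int_0^tf^j\,dM^j,\qquad (g,\delta)=\sum_{j=1}^J\int_0^1g^j\cdot\delta^j\,dt,$$
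$$q_f(\delta)=\langle A\rangle_1=\int_0^1\Big|\sum_{j=1}^Jf^j\delta^j\Big|^2dt .$$
We write $\iota=\sqrt{-1}$.

\begin{Lemma}[Limit of products]\label{product}
As $N\to\infty$ along the powers of two,
$$\prod_{k=1}^N\Big\{1+\iota\sum_{j=1}^J(f^j_k+g^j_k\cdot\Delta_kX)\,\xi^j_k\Big\}\longrightarrow\exp\left\{\iota A_1+\iota(g,\delta)+\tfrac12q_f(\delta)\right\}$$
in $L^1(P_0)$.
\end{Lemma}

The lemma is proved in Appendix A.\vspace{3mm}

\noindent {\bf Proof of Theorem \ref{main}.}

{\em Step 1: combining instrument paths.} If $i$ takes the value $z_{j_k}$ on the $k$th cell, then by (\ref{lik})
$$\frac{dP_i}{dP_0}=\prod_{k=1}^N(1+\xi^{j_k}_k).$$
Put $c^j_k=\iota(f^j_k+g^j_k\cdot\Delta_kX)$ for $1\le j\le J$, and $c^0_k=1-\sum_{j=1}^Jc^j_k$. Then
$$1+\sum_{j=1}^Jc^j_k\xi^j_k=\sum_{j=0}^Jc^j_k(1+\xi^j_k).$$
Let $F$ be a bounded Borel function of $(X,Y)$. Expanding the product gives
$$\E_0\Big[F\prod_k\Big(1+\sum_{j=1}^Jc^j_k\xi^j_k\Big)\Big]=\sum_{j_1,\ldots,j_N}\E_{P_i}\Big[F\prod_kc^{j_k}_k\Big],$$
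where $i$ is the path associated with $(j_1,\ldots,j_N)$. Each integrand on the right is a function of $(X,Y)$, bounded by a polynomial in the increments of $X$. Each term is therefore finite, and it is identified by Lemma \ref{paths}. By Lemma \ref{product},
\begin{equation}\label{key}
\E_0\left[F\,e^{\iota A_1+q_f(\delta)/2}\,e^{\iota(g,\delta)}\right]
\end{equation}
is identified for all $F$, $f$ and $g$.

{\em Step 2: removing the bracket.} Fix $F$ and $f$. Since $\delta$ is bounded,
$$\pi(\,\cdot\,)=\E_0\left[F\,e^{\iota A_1+q_f(\delta)/2}\,\ind{\delta\in\,\cdot\,}\right]$$
is a finite complex measure on the separable Hilbert space $L^2([0,1];\R^{dJ})$. Expression (\ref{key}) is its Fourier transform at a dense set of points $g$, so $\pi$ is identified. The function $u\mapsto e^{-q_f(u)/2+\iota(g,u)}$ is bounded and does not depend on the system. Integrating it against $\pi$ identifies
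$$\E_0\left[F\,e^{\iota A_1+\iota(g,\delta)}\right].$$
As $f$ varies, $A_1$ runs over all linear combinations of the values of $M^1,\ldots,M^J$ at dyadic times. These processes are continuous and $J$ is arbitrary. Hence the $P_0$-law of $(X,Y,(\delta^j,M^j)_{j\ge1})$ is identified.

{\em Step 3: recovering the drift.} Let $\mu$ be bounded and predictable. Define $\mu^N$ to be zero on the first cell, and on each later cell to be the average of $\mu$ over the preceding cell. Then $\mu^N\to\mu$ boundedly in $L^2[0,1]$, so $\int\mu^N\cdot dX\to\int\mu\cdot dX$ uniformly in probability. Each approximating integral is a function of $(\mu,X)$ that does not depend on the system. Consequently, whenever an identified joint law includes $\mu$ and $X$, we may adjoin $\int\mu\cdot dX$ to it.

Apply this to the $\delta^j$, and note that
$$\int_0^t\delta^j_s\cdot dX_s-M^j_t=\int_0^t\delta^j_s\cdot\lambda_s(z_0)\,ds .$$
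Differentiation in $t$ gives the first assertion of (i). By continuity in $z$, the instrument is relevant exactly when the $\delta^j_t$ span $\R^d$ almost everywhere. Since $P_0$ and $Q$ are equivalent, the second assertion follows.

The orthogonal projection of $\lambda_t(z_0)$ on the span of $\delta^1_t,\ldots,\delta^J_t$ is a Borel function of these vectors and of their scalar products with $\lambda_t(z_0)$. Under relevance it converges to $\lambda_t(z_0)$ as $J$ increases. The $P_0$-law of $(X,Y,(\lambda(z_j))_{j\ge0})$ is therefore identified.

{\em Step 4: inverse weighting.} By Step 3 we may adjoin $L(\lambda(z_0))$ to this law, and also $L(\beta)$ for any rule $\beta$. Since
$$Q=\frac{1}{L(\lambda(z_0))}\,P_0,\qquad L(\beta)Q=\frac{L(\beta)}{L(\lambda(z_0))}\,P_0,$$
the laws under $Q$ and under the rule are identified. Finally $X$ and $U$ are independent under $Q$, so the law of $y(x,U)$ is a version of the conditional law of $Y$ given $X=x$ under $Q$. \hfill$\Box$\vspace{3mm}

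\noindent {\bf Remark 2}. Wiener measure has full support. Among systems for which the law of $y(x,U)$ is weakly continuous in $x$, that law is therefore identified for every continuous path $x$ starting at $0$.\vspace{3mm}

\noindent {\bf Remark 3}. The theorem also identifies features usually regarded as out of reach. Take a relevant binary instrument, $d=1$, and suppose that the sign of $\delta^1$ is an attribute of the subject. The two signs are the analogues of compliers and defiers. Part (ii) identifies their proportions and the effect of the exposure in each group.

\subsection{Necessity of relevance}

If relevance fails on any set of positive measure, there is an outcome for which even the existence of an effect is not identified.

\begin{Theorem}[Necessity of relevance]\label{necessity}
Let $\PS$ satisfy {\bf H1} in case (C), and suppose that the instrument is not relevant. There are two systems $\PS_1$ and $\PS_2$ satisfying {\bf H1}, each with an additional observed binary outcome $Y^*$ at time $1$, such that:
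\begin{itemize}
\item[(i)] both have the same contrasts $\delta^j$ and the same law of $(I,X,Y)$ as $\PS$;
\item[(ii)] they give the same law to $(I,X,Y,Y^*)$;
\item[(iii)] when the exposure is randomised, $Y^*$ is independent of $X$ in $\PS_1$ but not in $\PS_2$.
\end{itemize}
\end{Theorem}

\noindent {\bf Proof.} Let $\Pi_t$ be the orthogonal projection on the orthogonal complement of the span of the $\delta^j_t$. It is predictable. For some unit vector $e$ the function $p(t)=\E_Q[e\cdot\Pi_te]$ is positive on a set of positive measure. Choose a Lebesgue point $s<1$ of $p$ with $p(s)>0$.

For small $h>0$ let $\tau$ be the minimum of $s+h$ and of the first time at which $|\int_s^t\Pi_ue\cdot dW_u|$ reaches $1/2$. Put
$$v_t=\Pi_te\,\ind{s<t\le\tau},\qquad R_t=\int_0^tv_u\cdot dW_u ,$$
so that $|R|\le1/2$. The drift is bounded and $Q(\tau<s+h)\to0$ as $h\to0$. Hence
\begin{equation}\label{cov}
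\E_Q\left[R_1\;e\cdot(X_{s+h}-X_s)\right]=\E_Q\int_s^\tau e\cdot\Pi_te\,dt+O(h^{3/2})=h\,p(s)+o(h).
\end{equation}
Fix $h$ for which this is positive.

In $\PS_1$, adjoin to $U$ an independent fair sign $V$, put $Y^*=V$, and take the drift
$$\lambda_t(z)+\frac{Vv_t}{1+VR_t}.$$
Since $v_t$ is orthogonal to all the contrasts, $dR_t=v_t\cdot(dX_t-\lambda_t(i_t)dt)$ for every path $i$. By It\^o's formula the likelihood of $\PS_1$ is therefore $L(\lambda(i))(1+VR_1)$.

In $\PS_2$, keep the drift $\lambda$. Use an additional uniform variable to set $Y^*=\pm1$ with probabilities $(1\pm R_1)/2$.

In both systems, given $I=i$, the pair $(U,X)$ has law $P_i$, and $Y^*=\pm1$ with conditional probabilities $(1\pm R_1)/2$. This proves (i) and (ii). When the exposure is randomised, $V$ is independent of $X$ in $\PS_1$. In $\PS_2$, (\ref{cov}) shows that $Y^*$ is correlated with an increment of $X$. \hfill$\Box$

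\subsection{Events and on/off treatments}

Consider case (E), and put $\delta_t=\lambda_t(1)-\lambda_t(0)$. For a rule $\beta$, let
$$P^\beta=L(\lambda(0)+\beta)\,Q .$$
Under $P^\beta$ the instrument is off and events are added, at rate $\beta$, to those that occur naturally.

\begin{Theorem}[Adding events]\label{events}
Assume {\bf H1} and {\bf H2} in case (E). Let $\beta$ be a rule that vanishes $Q\otimes dt$-almost everywhere on $\{\delta=0\}$. Then the law of $(X,Y)$ under $P^\beta$ is identified. If the instrument is relevant, this applies to every rule.
\end{Theorem}

\noindent {\bf Proof.} We work on the event $\{X_1=r\}$, with jump times $T_1<\cdots<T_r$. The likelihoods are bounded on this event. For $a\in\{0,1\}^r$ put
$$\Lambda_a=\ind{X_1=r}\prod_{l=1}^r\lambda_{T_l}(a_l)\;\exp\Big(1-\int_0^1\lambda_t(0)dt\Big).$$
Let $\theta$ be a step function with values in $[0,1]$. Choose $\{0,1\}$-valued step functions $j^n$ that converge weakly to $\theta$ in $L^2$. Obtain $i^n$ from $j^n$ by imposing the value $a_l$ on the dyadic cell of length $2^{-n}$ that contains $T_l$, successively for $l=1,\ldots,r$.

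The path $i^n$ is a function of $X$ with finitely many values. Summing over these values, Lemma \ref{paths} identifies $\E_Q[F\,\ind{X_1=r}L(\lambda(i^n))]$ for every bounded function $F$ of $(X,Y)$. By bounded convergence this tends to
$$\E_Q\Big[F\,\Lambda_a\exp\Big(-\int_0^1\theta_t\delta_t\,dt\Big)\Big].$$
The limit is an entire function of the finitely many values of $\theta$, so it is identified for imaginary values too. By uniqueness of Fourier transforms,
\begin{equation}\label{G}
\E_Q\left[G(X,Y,\delta)\,\Lambda_a\right]\quad\text{is identified for every bounded Borel }G,
\end{equation}
where $\delta$ is regarded as an element of $L^2$.

This element determines the values $\delta_{T_l}$. Indeed $\limsup_n n\int_{t-1/n}^t\delta_s\,ds$ is predictable and equals $\delta_t$ for almost every $t$. A Poisson process almost surely has no jump in a predictable set of zero $Q\otimes dt$-measure.

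Put $\rho_t=\beta_t/\delta_t$ where $\delta_t\neq0$, and $\rho_t=0$ elsewhere. For $\eta>0$ let $\Omega_\eta$ be the event that, at each jump time, $\beta_T=0$ or $|\delta_T|\ge\eta$. On this event the $\rho_T$ are bounded and
$$\lambda_T(0)+\beta_T=(1-\rho_T)\lambda_T(0)+\rho_T\lambda_T(1).$$
Thus, on $\Omega_\eta\cap\{X_1=r\}$,
$$L(\lambda(0)+\beta)=e^{-\int_0^1\beta_t dt}\sum_{a\in\{0,1\}^r}\Lambda_a\prod_{l=1}^r\rho_{T_l}^{\,a_l}(1-\rho_{T_l})^{1-a_l}.$$
Apply (\ref{G}), sum over $r$ and let $\eta\downarrow0$. This identifies $\E_{P^\beta}[F\,1_{\Omega_*}]$, where $\Omega_*=\bigcup_{\eta>0}\Omega_\eta$.

So far the condition on $\beta$ has not been used. It gives $Q(\Omega_*)=1$, and hence $P^\beta(\Omega_*)=1$. Taking $F=1$ shows that $P^\beta(\Omega_*)=1$ in every competing system as well. Hence $\E_{P^\beta}[F]$ is identified. \hfill$\Box$\vspace{3mm}

\noindent {\bf Example: preventing events}. The effect of removing events is not identified in general. Let $U$ be Bernoulli with mean $1/2$ and let $\lambda_t(z)=U+z$, so that the instrument is relevant. Compare the outcomes $U\ind{X_1=0}$ and $V\ind{X_1=0}$, where $V$ is an independent Bernoulli variable with mean $1/(1+e)$. For every instrument path, the probability that $U=1$ given $X_1=0$ is $1/(1+e)$. The two systems thus have the same observed law. If all events are prevented, the mean outcome is $1/2$ in the first and $1/(1+e)$ in the second.\vspace{3mm}

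The difficulty disappears when an event can be undone. Let $X$ count the switches of a treatment, so that the treatment status is $S_t=X_t\bmod2$.

\begin{Corollary}[On/off treatments]\label{onoff}
Assume {\bf H1}, {\bf H2} and relevance in case (E). Let $s$ be a $\{0,1\}$-valued step function and let $F$ be a bounded function of $Y$. Suppose that $F=m(S,U)$, where $m$ is a bounded Borel function and $m(\cdot,u)$ is continuous at $s$ in $L^1[0,1]$ for almost every $u$. Then $\E\,m(s,U)$ is identified among systems with this continuity property.
\end{Corollary}

\noindent {\bf Proof.} Take $\beta_t=n\,\ind{S_{t-}\neq s_t}$. Let $B$ bound $\lambda$, and let $s$ have $J$ intervals of constancy. The number of jumps that bring $S$ into agreement with $s$ is at most $J$ plus the number that take it out of agreement. Taking expectations,
$$n\,\E_{P^\beta}\|S-s\|_1\le J+B .$$
Let $\omega(\eta,u)$ be the supremum of $|m(s',u)-m(s,u)|$ over treatment paths with $\|s'-s\|_1\le\eta$. It is universally measurable in $u$. Since $P^\beta$ preserves the law of $U$,
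$$\left|\E_{P^\beta}F-\E\,m(s,U)\right|\le\E\,\omega(\eta,U)+2\|m\|_\infty\frac{J+B}{n\eta}.$$
Let $n\to\infty$ and then $\eta\to0$. Each $\E_{P^\beta}F$ is identified by Theorem \ref{events}. \hfill$\Box$\vspace{3mm}

Taking $s\equiv1$ and $s\equiv0$ gives the population average effect of treatment. With a binary instrument, a binary treatment and a binary outcome, this is the counterpart of the quantity for which Balke and Pearl (1997) found sharp bounds.

\section{Finitely many randomisations}

\subsection{From bounds to a point}

In a real design the instrument is drawn a fixed number of times, and {\bf H2} fails. We now measure how much is lost. Take case (C) with $d=1$ and $K=\{0,1\}$, and put $z_0=0$ and $\delta=\lambda(1)-\lambda(0)$. In the design with $N$ randomisations, $I$ takes independent fair values $I_1,\ldots,I_N$ on the $N$ cells.

For $0<b\le B$, let $\CC$ be the class of systems that satisfy {\bf H1} and the following two conditions.\vspace{2mm}

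\noindent {\bf H3} $|\lambda_t(z)|\le B$, and there is a sign $\sigma=\sigma(U)\in\{-1,1\}$ such that $\sigma\delta_t\ge b$ for all $t$.\vspace{2mm}

\noindent {\bf H4} $Y$ is a binary outcome at time $1$, with mean $m(X,U)$ given $(I,X,U)$. For every $u$, the function $m(\cdot,u)$ is $1$-Lipschitz in the supremum norm.\vspace{2mm}

In {\bf H4} the uniform variable that generates $Y$ is left out of $U$. The target is $\psi(x)=\E\,m(x,U)$, for $x$ in
$$\HH=\left\{x:\ x_0=0,\ |x_t-x_s|\le|t-s|^{1/2}\text{ for all }s,t\right\}.$$
Let $w_N$ be the supremum of $|\psi(x)-\psi'(x)|$ over $x\in\HH$ and over pairs of systems in $\CC$ that have the same observed law under this design. It is the largest width of the sharp bounds on $\psi(x)$.

We construct weights that imitate a feedback control holding $X$ close to $x$. Put
$$\Theta=\frac1{24B}\Big(\frac N{\log N}\Big)^{1/2},\qquad\varepsilon=\frac{3\log N}{b\,\Theta},\qquad\tilde x_t=\frac1{\varepsilon^2}\int_{t-\varepsilon^2}^tx_{s\vee0}\,ds,$$
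and let $D_t=X_t-\tilde x_t$. Define
$$\theta_k=\begin{cases}\phantom{-}\Theta\,{\rm sign}(D_{t_{k-1}})&\text{if }|D_{t_{k-1}}|\le2\varepsilon,\\-\Theta\,{\rm sign}(D_{t_{k-1}})&\text{otherwise},\end{cases}$$
\begin{equation}\label{weight}
\Gamma=\prod_{k=1}^N2\left\{\theta_kI_k+(1-\theta_k)(1-I_k)\right\}.
\end{equation}
If $\theta_k$ lay in $[0,1]$, $\Gamma$ would be the usual weight for a design that sets $I_k=1$ with probability $\theta_k$. Here $\theta_k$ lies far outside this interval. The inner zone $|D|\le2\varepsilon$ confines the subjects with $\sigma=-1$, and the outer zone confines those with $\sigma=1$. Alternating the sign of the gain when the direction of a control is unknown is an idea of Nussbaum (1983). Note that $\Gamma$ uses the exposure only at the times of randomisation.

\begin{Theorem}[Width of the bounds]\label{width}
There are positive constants $c$ and $C$, depending only on $b$ and $B$, such that for all $N\ge2$
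$$c\,N^{-1/2}\le w_N\le C\,N^{-1/2}(\log N)^{3/2}.$$
Moreover, for all sufficiently large $N$, uniformly over $\CC$ and $x\in\HH$,
\begin{equation}\label{bias}
\left|\E(\Gamma Y)-\psi(x)\right|\le C\,N^{-1/2}(\log N)^{3/2}.
\end{equation}
\end{Theorem}

\noindent {\bf Proof.} Inequality (\ref{bias}) is proved in Appendix B. It gives the upper bound, because $\E(\Gamma Y)$ depends only on the observed law and $w_N\le1$.

For the lower bound let $U=(U_1,\ldots,U_N)$ consist of independent fair signs, and put $\alpha=\min(b,1)/2$. Let $\phi$ equal $1$ on the first half of each cell and $-1$ on the second half. On the $k$th cell take
$$\lambda_t(z)=\alpha U_k\phi_t+b\,(z-\tfrac12).$$
Put $G_k(x)=2x_{t_k-h/2}-x_{t_{k-1}}-x_{t_k}$. Since $\phi$ integrates to zero over each cell, the likelihood depends on $U$ only through the factor $\exp\{\alpha\sum_kU_kG_k(X)\}$. Hence $\E(U_k\mid I,X)=\tanh(\alpha G_k(X))$. The two response functions
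$$m(x,u)=\frac12+\frac1{2N}\sum_ku_k,\qquad m'(x,u)=\frac12+\frac1{2N}\sum_k\tanh(\alpha G_k(x))$$
therefore give the same observed law, and both systems are in $\CC$.

Let $x$ be piecewise linear, equal to $0$ at the $t_k$ and to $\sqrt h/2$ at the midpoints of the cells. Then $x\in\HH$ and $G_k(x)=\sqrt h$. Thus $\psi'(x)-\psi(x)=\frac12\tanh(\alpha N^{-1/2})$. \hfill$\Box$\vspace{3mm}

The construction also applies for $N=1$. So an instrument drawn once at baseline does not suffice, even if the exposure is observed continuously.

\subsection{Estimation}

Suppose that $n$ independent subjects are observed. Let $\hat\psi(x)$ be the sample mean of $\Gamma Y$.

\begin{Theorem}[Minimax rate]\label{minimax}
There are positive constants $c$ and $C$, depending only on $b$ and $B$, such that the following holds for large $n$.
\begin{itemize}
\item[(i)] In the design with $N=\lfloor\log n/(4\log\log n)\rfloor$ randomisations, uniformly over $\CC$ and $x\in\HH$,
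$$\E|\hat\psi(x)-\psi(x)|\le C\,\frac{(\log\log n)^2}{(\log n)^{1/2}} .$$
\item[(ii)] Whatever the law of the instrument, every estimator of $\psi(0)$ has mean absolute error at least $c\,(\log n)^{-1/2}$ at some system in $\CC$ that has no confounder.
\end{itemize}
\end{Theorem}

\noindent {\bf Proof.} For large $n$ we have $|\Gamma|\le(2+2\Theta)^N\le N^N\le n^{1/4}$. The standard deviation of $\hat\psi(x)$ is thus at most $n^{-1/4}$, and (i) follows from (\ref{bias}).

For (ii) we use a small ball argument, as is usual in functional regression (Mas, 2012). Take $\lambda_t(z)=b(z-\frac12)$ and $r=(4\log n)^{-1/2}$. Compare $m(x)=\frac12$ with $m'(x)=\frac12+(r-\|x\|_\infty)_+$. The two values of $\psi(0)$ differ by $r$. Wiener measure gives the ball $\{\|x\|_\infty\le r\}$ a mass of at most $(4/\pi)e^{-\pi^2/(8r^2)}$, and $\E_Q[L(\lambda(i))^2]\le e^{B^2}$. By the Cauchy--Schwarz inequality,
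$$P_i(\|X\|_\infty\le r)=O(n^{-\pi^2/4})=o(1/n)$$
uniformly in $i$. The two responses agree outside this ball. The total variation distance between the two laws of the sample therefore tends to zero, and the sum of the two risks is at least $r(1-o(1))$. \hfill$\Box$\vspace{3mm}

The rate is slow, but by (ii) this is already the price of a nonparametric response to a whole path. In this class, arbitrary confounding costs at most a further factor $(\log\log n)^2$.

\section{An illustration: adherence in HIV infection}

Commenges and G\'egout-Petit (2007) discuss a system of differential equations for CD4 cells and virus, in which a treatment indicator reduces the rate of infection of cells. Let $S_t$ indicate whether a patient is actually on treatment. Interruptions and resumptions may depend on side effects, on the immune state and on individual parameters. These are largely unrecorded, and they also bear on the outcome.

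Suppose that an aid to adherence is switched on and off at random times, and that $S$ is monitored. Suppose also that the present status of the aid changes both the rate of interruption and the rate of resumption, and has no other effect. It may help some patients and hinder others. The equations are affine in $S_t$ and locally Lipschitz in the state, and for given parameters their solutions are bounded on $[0,1]$ uniformly in $S$. By Gronwall's inequality the state is therefore continuous in $S$ for the $L^1$ norm. Including the measurement errors in $U$, Corollary \ref{onoff} identifies the law of the measured CD4 counts under full adherence, and under any fixed schedule of interruptions. The equations serve only to justify continuity, and their form need not be known.

The example also shows where the assumptions can fail. An aid that forms a habit by itself, other than through past intake, acts through its past values and violates {\bf H1}. Our proofs do not cover this situation. Nor do they cover an exposure measured with error, or unbounded drifts such as that of an Ornstein--Uhlenbeck process. The assumptions behind Theorems \ref{main} and \ref{events} concern the instrument and the mechanism of the exposure, and an investigator can partly secure them by design. Beyond the exclusion of the instrument, they place no restriction on the mechanism of the disease.

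\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{3mm}

Aalen, O. O. (1987) Dynamic modelling and causality. {\em Scand. Actuarial J.}, 177--190.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009) Identifiability of parameters in latent structure models with many observed variables. {\em Ann. Statist.}, {\bf 37}, 3099--3132.

Balke, A. and Pearl, J. (1997) Bounds on treatment effects from studies with imperfect compliance. {\em J. Am. Statist. Ass.}, {\bf 92}, 1171--1176.

Commenges, D. and G\'egout-Petit, A. (2007) A general dynamical statistical model with possible causal interpretation. arXiv:0710.4396. Revised version in {\em J. R. Statist. Soc. B} (2009), {\bf 71}, 719--736.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015) Identification of nonseparable triangular models with discrete instruments. {\em Econometrica}, {\bf 83}, 1199--1210.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. {\em J. R. Statist. Soc. B}, {\bf 70}, 245--264.

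Heckman, J. J. (1990) Varieties of selection bias. {\em Am. Econ. Rev.}, {\bf 80}, 313--318.

Imbens, G. W. and Angrist, J. D. (1994) Identification and estimation of local average treatment effects. {\em Econometrica}, {\bf 62}, 467--475.

Imbens, G. W. and Newey, W. K. (2009) Identification and estimation of triangular simultaneous equations models without additivity. {\em Econometrica}, {\bf 77}, 1481--1512.

Manski, C. F. (1990) Nonparametric bounds on treatment effects. {\em Am. Econ. Rev.}, {\bf 80}, 319--323.

Mas, A. (2012) Lower bound in regression for functional data by representation of small ball probabilities. {\em Electron. J. Statist.}, {\bf 6}, 1745--1778.

Michael, H., Cui, Y., Lorch, S. and Tchetgen Tchetgen, E. (2020) Instrumental variable estimation of marginal structural mean models for time-varying treatment. arXiv:2004.11769.

Mogensen, S. W. (2023) Instrumental processes using integrated covariances. {\em Conference on Causal Learning and Reasoning}. arXiv:2211.00740.

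Newey, W. K. and Powell, J. L. (2003) Instrumental variable estimation of nonparametric models. {\em Econometrica}, {\bf 71}, 1565--1578.

Nussbaum, R. D. (1983) Some remarks on a conjecture in parameter adaptive control. {\em Systems Control Lett.}, {\bf 3}, 243--246.

Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026) Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Revuz, D. and Yor, M. (1999) {\em Continuous Martingales and Brownian Motion}, 3rd edn. Berlin: Springer.

R{\o}ysland, K. (2011) A martingale approach to continuous-time marginal structural models. {\em Bernoulli}, {\bf 17}, 895--915.

Torgovitsky, A. (2015) Identification of nonseparable models using instruments with small support. {\em Econometrica}, {\bf 83}, 1185--1197.

Wang, L. and Tchetgen Tchetgen, E. (2018) Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. {\em J. R. Statist. Soc. B}, {\bf 80}, 531--550.

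}

\section*{Appendix A: Proof of Lemma \ref{product}}

We work under $P_0$, and write $\E^{(k)}$ for conditional expectation given $\FF_{t_{k-1}}$. A variable attached to the $k$th cell is said to be $O(h^a)$ if, for each finite $p$, its conditional $L^p$ norm is at most $C_ph^a$, with $C_p$ deterministic and independent of $k$ and $N$.

Let ${\cal E}^j_t$ be the stochastic exponential of $M^j$ restarted at $t_{k-1}$. Then
$$\xi^j_k=\int_{t_{k-1}}^{t_k}{\cal E}^j_t\,dM^j_t,\qquad\zeta^j_k:=\xi^j_k-\Delta_kM^j=\int_{t_{k-1}}^{t_k}({\cal E}^j_t-1)\,dM^j_t .$$
Both variables have conditional mean zero. Since the drifts are bounded, the Burkholder--Davis--Gundy inequalities show that $\Delta_kX$, $\Delta_kM^j$, ${\cal E}^j_t-1$ and $\xi^j_k$ are $O(h^{1/2})$, and then that $\zeta^j_k$ is $O(h)$.

Write the $k$th factor of the product as $1+\eta_k$. The estimates above give $|\E^{(k)}\eta_k|\le Ch$ and $\E^{(k)}|\eta_k|^2\le Ch$. Conditioning successively,
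$$\E_0\Big|\prod_k(1+\eta_k)\Big|^2\le(1+3Ch)^N\le e^{3C}.$$
The products are thus uniformly integrable, and it suffices to prove convergence in probability.

We have
$$\eta_k=\iota\Big\{\Delta_kA+\sum_j(g^j_k\cdot\Delta_kX)\,\Delta_kM^j+\sum_jf^j_k\zeta^j_k\Big\}+O(h^{3/2}).$$
By orthogonality of martingale differences, $\sum_kf^j_k\zeta^j_k$ has $L^2$ norm at most $Ch^{1/2}$. The covariation of $X$ and $M^j$ is $\int\delta^jdt$. Hence, in probability,
$$\sum_k\eta_k\longrightarrow\iota A_1+\iota(g,\delta).$$
Next, $\eta_k^2=-(\Delta_kA)^2+O(h^{3/2})$, so that $\sum_k\eta_k^2\to-\langle A\rangle_1=-q_f(\delta)$ in probability. Finally $\E_0\sum_k|\eta_k|^3\le Ch^{1/2}$, which also gives $\max_k|\eta_k|\to0$ in probability. The conclusion follows from the inequality $|\log(1+\eta)-\eta+\eta^2/2|\le|\eta|^3$, valid for $|\eta|\le1/2$. \hfill$\Box$

\section*{Appendix B: Proof of inequality (\ref{bias})}

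We keep the notation of Appendix A and drop the index $j=1$. All estimates are uniform over $\CC$, $\HH$ and $k$, and $N$ is large. From the definitions,
$$\Theta^2h=\frac1{576B^2\log N},\qquad\frac{\varepsilon^2}h=\Big(\frac{72B}b\Big)^2(\log N)^3,\qquad B+\frac1\varepsilon=o(\Theta).$$
Since $x\in\HH$, we have $\tilde x_0=0$, $\|\tilde x-x\|_\infty\le\varepsilon$ and $|d\tilde x_t/dt|\le1/\varepsilon$. Thus $D-W$ is Lipschitz with constant $B+1/\varepsilon$.\vspace{2mm}

{\em Reduction.} Put $Z=\prod_k(1+\theta_k\xi_k)$. The density of $P_i$ with respect to $P_0$ is $\prod_k(1+\xi_k)^{i_k}$. Summing over the $2^N$ instrument paths in (\ref{weight}) gives
$$\E(\Gamma Y)=\E_0[Z\,m(X,U)].$$
Since $\theta_k$ is $\FF_{t_{k-1}}$-measurable, $\E_0(Z\mid U)=1$. Hence $\psi(x)=\E_0[Z\,m(x,U)]$, and {\bf H4} gives
\begin{equation}\label{reduce}
|\E(\Gamma Y)-\psi(x)|\le6\varepsilon\,\E_0|Z|+\E_0\left[|Z|\,\ind{\|D\|_\infty>5\varepsilon}\right].
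\end{equation}

{\em Estimates for one cell.} Let $O_k$ be the event that $|D_t-D_{t_{k-1}}|>\varepsilon$ somewhere in the $k$th cell. We claim that
\begin{align}
\E^{(k)}|1+\theta_k\xi_k|&\le1+N^{-2},\label{b1}\\
\E^{(k)}\left[|1+\theta_k\xi_k|\,1_{O_k}\right]&\le N^{-2},\label{b2}\\
\E^{(k)}\left[|1+\theta_k\xi_k|\,e^{\pm b\Theta\Delta_kD}\right]&\le1+N^{-2}\quad\text{on }\{\sigma\theta_k=\mp\Theta\}.\label{b3}
\end{align}
Because $\Theta^2h\to0$, the variables $1+\theta_k\xi_k$ and $e^{\pm b\Theta\Delta_kD}$ have bounded conditional moments of each order.

If $|\Delta_kM|\le1/(3\Theta)$, the exponent in (\ref{xi}) is at most $1/(2\Theta)$ in absolute value. Then $|\xi_k|\le1/\Theta$ and $1+\theta_k\xi_k\ge0$. Since $\Delta_k\langle M\rangle\le4B^2h$, the exponential inequality for martingales bounds the conditional probability that $1+\theta_k\xi_k<0$ by
$$2\exp\Big(-\frac1{72B^2\Theta^2h}\Big)=2N^{-8}.$$
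By the Cauchy--Schwarz inequality, removing the absolute values in (\ref{b1}) and (\ref{b3}) changes their left sides by at most $CN^{-4}$. This proves (\ref{b1}), because $\E^{(k)}\xi_k=0$.

As $(B+1/\varepsilon)h\le\varepsilon/2$, the conditional probability of $O_k$ is at most $2e^{-\varepsilon^2/(8h)}$. This is smaller than every power of $1/N$, and (\ref{b2}) follows by the Cauchy--Schwarz inequality.

For (\ref{b3}) put $V=\pm b\Theta\Delta_kD$. It differs from $\pm b\Theta\Delta_kW$ by a term that is uniformly $o(\Theta^2h)$. Also $\theta_k\xi_k$ and $V$ have conditional $L^p$ norms of order at most $\Theta h^{1/2}$, which tends to zero. Taylor's formula gives
$$\E^{(k)}\left[(1+\theta_k\xi_k)e^V\right]=1+\tfrac12b^2\Theta^2h\pm b\Theta\,\theta_k\,\E^{(k)}[\xi_k\Delta_kW]+o(\Theta^2h).$$
By {\bf H3}, and because ${\cal E}_t$ is positive with conditional mean one,
$$\sigma\,\E^{(k)}[\xi_k\Delta_kW]=\E^{(k)}\int_{t_{k-1}}^{t_k}{\cal E}_t\,\sigma\delta_t\,dt\ge bh .$$
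On $\{\sigma\theta_k=\mp\Theta\}$ the expansion is therefore at most $1-\frac12b^2\Theta^2h+o(\Theta^2h)$, which is at most $1$. This proves (\ref{b3}).\vspace{2mm}

{\em Confinement.} Successive conditioning in (\ref{b1}) and (\ref{b2}) gives
$$\E_0|Z|\le2,\qquad\E_0\left[|Z|\,1_{\bigcup_kO_k}\right]\le2/N .$$
For $0\le p<q\le N$ let $A^\pm_{pq}$ be the event that $\sigma\theta_k=\mp\Theta$ for all $p<k\le q$ and that $\pm(D_{t_q}-D_{t_p})>\varepsilon$. Its indicator is at most
$$e^{-b\Theta\varepsilon}\prod_{k=p+1}^q\ind{\sigma\theta_k=\mp\Theta}\,e^{\pm b\Theta\Delta_kD}.$$
Since $e^{-b\Theta\varepsilon}=N^{-3}$, inequalities (\ref{b1}) and (\ref{b3}) give $\E_0[|Z|\,1_{A^\pm_{pq}}]\le2N^{-3}$.

Suppose now that $\sup_tD_t>5\varepsilon$ and that no $O_k$ occurs. Then $D$ exceeds $4\varepsilon$ at some grid point. Put $\ell=0$ if $\sigma=-1$, and $\ell=2\varepsilon$ if $\sigma=1$. By the definition of $\theta_k$, we have $\sigma\theta_k=-\Theta$ whenever $D_{t_{k-1}}\in(\ell,\ell+2\varepsilon]$. Let $q$ be the first index with $D_{t_q}>\ell+2\varepsilon$, and let $p-1$ be the last index before $q$ with $D_{t_{p-1}}\le\ell$. The latter exists because $D_0=0$. Then $D_{t_p}\le\ell+\varepsilon$, so $p<q$, and $D_{t_p},\ldots,D_{t_{q-1}}$ all lie in $(\ell,\ell+2\varepsilon]$. Hence $A^+_{pq}$ occurs.

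In the same way, if $\inf_tD_t<-5\varepsilon$ and no $O_k$ occurs, then some $A^-_{pq}$ occurs. There are at most $2N^2$ events $A^\pm_{pq}$, so
$$\E_0\left[|Z|\,\ind{\|D\|_\infty>5\varepsilon}\right]\le6/N .$$
By (\ref{reduce}), $|\E(\Gamma Y)-\psi(x)|\le12\varepsilon+6/N$, which is (\ref{bias}). \hfill$\Box$

\end{document}
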